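# Calibrated Strategic Robustness and the Price of Anarchy of Collaborative Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategically robust player hedges against a fictitious adversary who pays a penalty to alter the other players' inputs. Simulations show that this can lower the social cost of a dynamic game. We determine the best worst-case guarantee of this kind for finite-horizon linear quadratic games that are *collaborative*, meaning that $N$ players share a state cost and pay for their own effort. We call penalties *calibrated* if the adversary pays for each deviation what it costs the deviating player. Calibrated penalties exist, are unique, and reduce the coupled Riccati equations to a single recursion. We compute their exact price of anarchy in terms of $N$ and the interference between simultaneous inputs. When players take turns it equals $(N+1)^2/(4N)$, regardless of dynamics, dimension, and horizon. For two players this is $9/8$, whereas feedback Nash equilibria can be arbitrarily inefficient. Conversely, every forward-looking tuning rule with a finite price of anarchy must agree with calibration on all nondegenerate games with at least two states, so no such rule does better. For finite discounted collaborative Markov games with additive costs and transitions, calibration reduces the game to one Markov decision process and has price of anarchy $N$.

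## I. Introduction

When several agents steer one system toward a common goal, each would rather leave the work to the others. Feedback aggravates this, because an agent who holds back can count on the others to observe the state and compensate. As we show below, the resulting loss of efficiency is unbounded even with two players and two stages.

Velasevic, Lanzetti, and Mazumdar [1] introduced strategically robust dynamic equilibria to protect players against misspecified opponents. Each player best responds to an adversary who may override the other players' inputs at a quadratic penalty. Their experiments revealed a "free lunch": for some penalties the equilibrium has a lower social cost than the Nash equilibrium, even though nobody deviates. For other penalties it has a higher cost or does not exist. This raises three questions. In which games can robustness guarantee efficiency? How should the penalty be chosen? How good is the best guarantee?

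Our answers rest on one choice of penalty: the adversary pays for a deviation exactly what the deviation costs the player who makes it. To see why this helps, suppose that player 1 is about to do the work and that the adversary of player 2 stops her. Both players suffer the same damage, but player 1 saves her effort. The damage to player 2 therefore exceeds the penalty by precisely that effort. Player 2 is thus charged for the work of player 1 and gains nothing by shifting work to her.

> **Contributions.** For finite-horizon collaborative linear quadratic games, we prove that calibrated penalties exist, are unique, and give all players the same value function (Theorem 1). We compute their exact price of anarchy at every level of interference between simultaneous inputs (Theorem 2). We show that no forward-looking tuning rule does better. Moreover, a rule that departs from calibration on a single nondegenerate game with at least two states has an infinite price of anarchy (Theorem 3). If terminal costs are not proportional, no penalties give a guarantee that is uniform in the dynamics (Proposition 4). Finally, we extend calibration to finite discounted Markov games, with efficiency guarantees when costs and transitions are additive (Theorem 5).

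**Related work:** Strategic robustness and strategic risk aversion originate in [3], [6]. In dynamic games, the free lunch is reported empirically in [1] and in its extension [2]. Feik et al. [4] observe it in a static charging game and leave its characterization open. The closest theorems are those of Qu et al. [5] for static collaborative games. They prove that risk aversion raises the shared reward in quadratic aggregative games and narrows the gap between efforts in symmetric two-player games. These results do not compare the social cost with its optimum. Başar and Zhu [7] study the price of anarchy of Nash equilibria in scalar linear quadratic differential games. We know of no earlier price-of-anarchy bound for strategically robust dynamic equilibria.

That sequential or feedback play can worsen free-riding is classical [8], [9]. Modified or biased utilities are known to affect the price of anarchy of static games [10], [11]. The idea that costly mistakes are less plausible goes back to Myerson [12], is used for Stackelberg security games by Pita et al. [13], and is implicit in the quantal model of [6]. Here that cost is measured by the opponent's own robust objective, which makes calibration a fixed-point problem. We solve it using covariance selection [14], [15], and our upper bound uses the Kantorovich–Wielandt inequality [16]. We prove what we need of both.

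## II. Calibrated strategic robustness

Consider $N\ge2$ players, a horizon $T$, and a state $x_t\in\mathbb R^n$ with dynamics

$$x_{t+1}=A_tx_t+B_tu_t,\qquad B_t=[B_t^1\ \cdots\ B_t^N], \tag{1}$$

where $u_t$ stacks the inputs $u_t^i$. The superscript $-i$ collects all players other than $i$. The realized cost of player $i$ is

$$J^i_{\rm real}=\sum_{t=0}^{T}\|x_t\|^2_{Q_t^i}+\sum_{t=0}^{T-1}\|u_t^i\|^2, \tag{2}$$

where $Q_t^i\succeq0$ and $\|x\|_Q^2=x^\top Qx$. General effort weights $R_t^i\succ0$ are absorbed by a change of input coordinates. Input dimensions may depend on time, and a player who does not move has an input of dimension zero.

The game is *collaborative* if $Q_t^i=Q_t$ for all $i$ and $t$. It is *turn-taking* if at most one player moves at each stage.

The social cost is $\mathrm{SC}(x_0,u)=\sum_iJ^i_{\rm real}$, and $\mathrm{OPT}(x_0)=\min_u\mathrm{SC}(x_0,u)$. The *price of anarchy* of an equilibrium is the least $c\ge1$ such that its social cost is at most $c\,\mathrm{OPT}(x_0)$ for every $x_0$. It is infinite if there is no such $c$.

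**Example 1 (motivating).** Fix $k>1$. Let $x_0=1$ and

$$x_1=x_0+k\,u^2_0,\qquad x_2=x_1+\sqrt{k-1}\,u^1_1,$$

with shared cost $(x_2)^2$. At the feedback Nash equilibrium, player 1 sets $x_2=x_1/k$. Her cost-to-go is $(x_1)^2/k$, while that of player 2 is only $(x_1)^2/k^2$. Player 2 therefore stops at $x_1=1/2$, and the social cost is $(k+2)/(4k^2)$. He could have done the whole job at cost $1/k^2$. The price of anarchy is thus at least $(k+2)/4$.

Following [1], player $i$ instead minimizes the strategically robust cost

$$J^i(\pi^i,\pi^{-i})=\sup_{\sigma^i}\ \sum_{t=0}^{T}\|x_t\|^2_{Q_t^i}+\sum_{t=0}^{T-1}\Big(\|u_t^i\|^2-\|d_t^i-u_t^{-i}\|^2_{M_t^i}\Big). \tag{3}$$

Here $x_{t+1}=A_tx_t+B_t^iu_t^i+B_t^{-i}d_t^i$. The inputs $u^i_t$, $u^{-i}_t$, and $d^i_t$ are produced along this trajectory by the feedback policies $\pi^i$, $\pi^{-i}$, and $\sigma^i$. The model of [1] also allows a direct weight on $d_t^i$, which we set to zero throughout.

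Equilibria are computed backward from $P_T^i=Q_T^i$. If $M_t^i\succ(B_t^{-i})^\top P_{t+1}^iB_t^{-i}$, define

$$\begin{aligned}X_t^i&=\big(M_t^i-(B_t^{-i})^\top P_{t+1}^iB_t^{-i}\big)^{-1},\\ \tilde P_t^i&=P_{t+1}^i+P_{t+1}^iB_t^{-i}X_t^i(B_t^{-i})^\top P_{t+1}^i.\end{aligned} \tag{4}$$

Maximizing over $d_t^i$ leaves player $i$ with the stage objective $\varphi_t^i(x,u)=\|u^i\|^2+\|A_tx+B_tu\|^2_{\tilde P_t^i}$. The first-order conditions are

$$u^i=-(B_t^i)^\top\tilde P_t^i(A_tx+B_tu),\qquad i=1,\dots,N. \tag{5}$$

If (5) has a unique solution $u=K_tx$, the recursion continues with

$$\|x\|^2_{P_t^i}=\|x\|^2_{Q_t^i}+\varphi_t^i(x,K_tx). \tag{6}$$

We call the penalties *admissible* if both conditions hold at every stage. These are the hypotheses of [1, Theorem 1] after eliminating the adversaries. By that theorem, $u_t=K_tx_t$ is then the unique subgame-perfect equilibrium for the costs (3), with cost-to-go $\|x\|^2_{P_t^i}$. We also allow $M_t^i=\infty$, meaning $X_t^i=0$, so that feedback Nash equilibria are included.

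If player $j$ alone changes his input at time $t$ by $w$, his robust cost-to-go rises by $\|w\|^2_{C_t^j}$, where

$$C_t^j=I+(B_t^j)^\top\tilde P_t^jB_t^j. \tag{7}$$

We call this increase his *regret*.

**Definition 1 (calibration).** Admissible penalties are *calibrated* if

$$M_t^i=\operatorname{diag}\big(C_t^j\big)_{j\ne i}\qquad\text{for all } i \text{ and } t. \tag{8}$$

The resulting equilibrium is the *calibrated equilibrium*.

Calibration has no free parameter. It is a fixed-point condition, because $C_t^j$ depends on $M_t^j$.

## III. Existence, efficiency, and necessity of calibration

Our first result solves the fixed-point problem. It needs no invertibility or weak-coupling assumption.

> **Theorem 1 (existence, uniqueness, and computation).** Consider a collaborative game. Starting from $P_T=Q_T$, set $G_t=B_t^\top P_{t+1}B_t$ and
>
> $$C_t=\arg\min\big\{\operatorname{tr}Z-\log\det(Z-G_t):\ Z=\operatorname{diag}(Z^1,\dots,Z^N)\succ G_t\big\}, \tag{9}$$
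>
> $$K_t=-C_t^{-1}B_t^\top P_{t+1}A_t,\qquad P_t=Q_t+A_t^\top P_{t+1}A_t-K_t^\top C_tK_t. \tag{10}$$
>
> This recursion is well defined, and the game has exactly one family of calibrated penalties. Its regret matrices are the diagonal blocks of $C_t$, its equilibrium gains are $K_t$, and $P_t^i=P_t$ for all $i$. Moreover, with $E_t=C_t-G_t\succ0$, every input sequence satisfies
>
> $$\Phi(x_0,u):=\sum_{t=0}^T\|x_t\|^2_{Q_t}+\sum_{t=0}^{T-1}\|u_t\|^2_{E_t}=\|x_0\|^2_{P_0}+\mathrm{Reg}(x_0,u), \tag{11}$$
>
> where $\mathrm{Reg}(x_0,u)=\sum_{t,i}\|u_t^i-K_t^ix_t\|^2_{C_t^i}$ is the total regret.

The calibrated equilibrium therefore minimizes the single cost $\Phi$. To compare $\Phi$ with the social cost, define the *interference* of a collaborative game as

$$\max_{t,i}\ \sum_{j\ne i}\big\|(B_t^i)^\top P_{t+1}B_t^j\big\|, \tag{12}$$

with $P_{t+1}$ from (10) and the spectral norm. Let $\mathcal G(N,\eta)$ be the class of collaborative $N$-player games with interference at most $\eta$. Their dimensions and horizons are arbitrary, and their data may vary with time. All turn-taking collaborative games lie in $\mathcal G(N,0)$.

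> **Theorem 2 (exact price of anarchy).** For $N\ge2$ and $\eta\ge0$, let
>
> $$\rho=\tfrac12+\eta+\sqrt{\tfrac14+\eta^2},\qquad \Gamma(N,\eta)=\frac{(N\rho+1)^2}{4N\rho}.$$
>
> In every game of $\mathcal G(N,\eta)$, the calibrated equilibrium has price of anarchy at most $\Gamma(N,\eta)$, and some game in the class attains this value. More generally, in every game of the class, every input sequence satisfies
>
> $$\sqrt{\mathrm{SC}(x_0,u)}\le\sqrt{\Gamma(N,\eta)\,\mathrm{OPT}(x_0)}+\sqrt{N\,\mathrm{Reg}(x_0,u)}. \tag{13}$$

In particular, $\Gamma(N,0)=(N+1)^2/(4N)$ and $\Gamma(2,0)=9/8$. Inequality (13) extends the guarantee to players who follow the equilibrium only approximately.

**Example 2 (motivating, continued).** In Example 1, the regret matrix of player 1 is $k$. With this penalty, the cost-to-go of player 2 becomes $(x_1)^2/k$, the same as hers. He now steers to $x_1=1/(k+1)$. The price of anarchy is $1+(y-1)/(2y^2)$ with $y=k^2+k$. As $k\to\infty$ it tends to one, while that of the Nash equilibrium diverges.

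**Remark 1 (interference).**

- *No interference.* If $\eta=0$, then $E_t=I$, and (10) is a standard Riccati equation. The cost $\Phi$ is then an exact potential of the open-loop game. Calibrated players thus follow the open-loop Nash trajectory without having to commit to it.
- *A bound from the data.* Let $P_t^0$ be the cost-to-go matrix under zero input. Applying (11) from time $t$ gives $P_t\preceq P_t^0$. Hence the interference is at most $(N-1)\max_{t,i}\|(B_t^i)^\top P_{t+1}^0B_t^i\|$.
- *Fast sampling.* Take the Euler discretization, with step $h$, of a collaborative differential game with bounded coefficients on a fixed interval. Then $B_t=O(\sqrt h)$, so $\eta=O(h)$ and $C_t=I+O(h)$. The guarantee is $(N+1)^2/(4N)+O(h)$ even with simultaneous moves. To leading order, the calibrated penalty is just the opponent's effort weight.

We now ask whether another way of choosing penalties could do better.

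**Definition 2 (tuning rule).** A *forward-looking tuning rule* assigns penalties to every game in $\mathcal G(N,\eta)$ so that the penalties at each stage depend only on the continuation game starting at that stage. Its price of anarchy is the supremum over the class. It is infinite if the rule ever assigns inadmissible penalties.

Examples are Nash play, constant penalties, calibration, and any rule that selects the penalties as a function of $A_t$, $B_t$, and the matrices $P_{t+1}^i$.

Call a collaborative game *nondegenerate* if every gain $K_t$ in (10) has full row rank. For instance, this holds if $Q_T\succ0$, every $A_t$ is invertible, and every $B_t$ has full column rank.

> **Theorem 3 (necessity of calibration).** Suppose that a forward-looking tuning rule has a finite price of anarchy on $\mathcal G(N,\eta)$. Then:
>
> 1. In every game of the class with $n\ge2$, it gives $P_t^1=\dots=P_t^N$ for all $t$.
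> 2. In every nondegenerate game of the class with $n\ge2$, it selects the calibrated penalties.
> 3. Its price of anarchy is at least $\Gamma(N,\eta)$.

So $\Gamma(N,\eta)$ is the optimal guarantee among forward-looking rules, and its growth with $\eta$ is unavoidable. These are worst-case statements. We do not claim that calibration improves on Nash play in each individual game. In a fixed game the equilibrium depends continuously on admissible penalties, and exact calibration is needed only for a bound that is uniform over games.

The restriction to collaborative games is also necessary, in the following sense.

**Proposition 4 (conflicting goals).** Let $Q^1,\dots,Q^N\succeq0$ include two linearly independent matrices. For every $c$, there is a two-stage turn-taking game with these terminal weights and no running state costs whose price of anarchy exceeds $c$ under *every* admissible choice of penalties.

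If instead $Q_t^i=\alpha_iQ_t$ with $\alpha_i>0$, dividing the cost of player $i$ by $\alpha_i$ gives a collaborative game. Theorem 2 for that game bounds the original social cost, with the extra factor $\max_i\alpha_i/\min_i\alpha_i$.

To conclude, we show that calibration does not rely on linearity or convexity. Consider a Markov game with finitely many states $s$ and action profiles $a$, transition law $p$, and discount factor $\gamma\in[0,1)$. Call it *collaborative* if the stage cost of player $i$ is $q(s,a)+c^i(s,a^i)$, where $q\ge0$ and $\min_{a^i}c^i(s,a^i)=0$ for every $s$. Write $pV(s,a)=\sum_{s'}p(s'|s,a)V(s')$.

A *calibrated solution* consists of values $V^i$ and regrets $r^i$, with $\min_{a^i}r^i(s,a^i)=0$, such that for all $i$, $s$, and $a^i$,

$$V^i(s)+r^i(s,a^i)=\max_{a^{-i}}\Big[q(s,a)+c^i(s,a^i)+\gamma\,pV^i(s,a)-\sum_{j\ne i}r^j(s,a^j)\Big]. \tag{14}$$

This is the Bellman equation of player $i$ against an adversary who pays the other players' regrets. A *calibrated equilibrium* is a pure stationary profile that uses only actions of zero regret.

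Call a function of $a$ *additive* if it is a sum of functions of the individual actions $a^i$, as in [17]. The shared cost and the transitions of a turn-taking game are always additive.

> **Theorem 5 (Markov games).**
>
> 1. Every finite discounted collaborative Markov game has a calibrated solution, and every such solution has $V^1=\dots=V^N$.
> 2. If $q(s,\cdot)$ and $p(s'|s,\cdot)$ are additive, the solution is unique. The calibrated equilibria are exactly the optimal pure stationary policies of the Markov decision process with stage cost $q+\sum_ic^i$. From every state, their social cost is at most $N$ times the optimum. The factor $N$ cannot be lowered.
> 3. Take any finite discounted Markov game with additive transitions and stage costs $\ell^i(s,a^i)\ge0$. At each stage, let every player additionally have the option to *refuse*. A refusal cancels the player's own cost $\ell^i$, imposes a fine $L>\max\ell$ on all players, and leaves the transition unchanged. The calibrated equilibria of the enlarged game never refuse and are socially optimal in the original game.

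In part 3, refusing raises a player's own stage cost, so the option leaves the Markov perfect Nash equilibria unchanged. Its mere availability makes calibrated players internalize each other's costs. The effect is that of a Groves scheme [18], but no payment is made in equilibrium.

## IV. Proofs

### A. Proof of Theorem 1

We first analyze one stage at which all players have the same continuation matrix $P\succeq0$. We drop time indices and write

$$G=B^\top PB,\qquad z=Ax+Bu,\qquad g=B^\top Pz.$$

For any penalties for which (4) is defined, let $\Lambda^i$ be the symmetric matrix of the quadratic form

$$\|v\|^2_{\Lambda^i}=\|v^i+G^{i,-i}X^iv^{-i}\|^2+\|v^{-i}\|^2_{X^i}. \tag{15}$$

Its $(i,i)$ block is the identity.

**Lemma 6 (one stage).**

(a) Condition (5) for player $i$ reads $u^i=-(\Lambda^ig)^i$. When it holds, $\varphi^i(x,u)=\|z\|_P^2+\|g\|^2_{\Lambda^i}$.

(b) If $X^i\succ0$, then $\Lambda^i\succ0$ and, in the block order $(i,-i)$,

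$$(\Lambda^i)^{-1}=\operatorname{diag}(C^i,M^i)-G.$$

(c) We have $\Lambda^1=\dots=\Lambda^N$ if and only if (8) holds at this stage.

*Proof.* By (4), $(B^i)^\top\tilde P^iz=g^i+G^{i,-i}X^ig^{-i}=(\Lambda^ig)^i$ and $\|z\|^2_{\tilde P^i}=\|z\|_P^2+\|g^{-i}\|^2_{X^i}$. This gives (a).

By (15),

$$\Lambda^i=U^\top\operatorname{diag}(I,X^i)\,U,\qquad U=\begin{bmatrix}I&G^{i,-i}X^i\\0&I\end{bmatrix}.$$

Hence $\Lambda^i\succ0$ if and only if $X^i\succ0$, and in that case

$$(\Lambda^i)^{-1}=\begin{bmatrix}I+G^{i,-i}X^iG^{-i,i}&-G^{i,-i}\\-G^{-i,i}&(X^i)^{-1}\end{bmatrix}.$$

Now (b) follows from $(X^i)^{-1}=M^i-G^{-i,-i}$ and from (7), which reads

$$C^i=I+G^{ii}+G^{i,-i}X^iG^{-i,i}. \tag{16}$$

If (8) holds, then (b) gives $(\Lambda^i)^{-1}=\operatorname{diag}(C^1,\dots,C^N)-G$ for every $i$. Conversely, suppose that all $\Lambda^i$ equal $\Lambda$. If $\|v\|_\Lambda=0$, then (15) gives $X^iv^{-i}=0$ and hence $v^i=0$, for every $i$. So $\Lambda\succ0$, and (b) applies to every player. The matrix $\Lambda^{-1}+G$ therefore has zero $(i,-i)$ block and $(i,i)$ block $C^i$, for every $i$. It thus equals $\operatorname{diag}(C^1,\dots,C^N)$. Its $(-i,-i)$ block is $M^i$, which is (8). ∎

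We prove the theorem by backward induction, assuming $P_{t+1}^i=P\succeq0$ for all $i$.

*Step 1: the convex program.* The objective in (9) is strictly convex on a nonempty convex set, which is open among block-diagonal symmetric matrices. It equals $\operatorname{tr}G+\sum_k(\lambda_k-\log\lambda_k)$, where the $\lambda_k$ are the eigenvalues of $Z-G$. Its sublevel sets are therefore compact. So there is a unique minimizer, characterized by stationarity:

$$Z\succ G,\qquad\big((Z-G)^{-1}\big)^{ii}=I\quad\text{for all }i. \tag{17}$$

*Step 2: calibration is equivalent to (17).* Suppose that (8) holds, and let $Z=\operatorname{diag}(C^1,\dots,C^N)$. By Lemma 6(b), $(Z-G)^{-1}=\Lambda^i\succ0$ for every $i$. So $Z$ satisfies (17), which proves uniqueness.

Conversely, let $Z$ satisfy (17), and set $M^i=\operatorname{diag}(Z^j)_{j\ne i}$. Then $M^i\succ G^{-i,-i}$. By (17), the Schur complement of the $(-i,-i)$ block of $Z-G$ is the identity:

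$$Z^i-G^{ii}-G^{i,-i}X^iG^{-i,i}=I.$$

Comparison with (16) gives $C^i=Z^i$, so (8) holds.

*Step 3: the equilibrium.* Let $C$ be the minimizer and $E=C-G$. By Lemma 6, the system (5) is equivalent to $Eu=-g=-B^\top PAx-Gu$, that is, to $Cu=-B^\top PAx$. Its unique solution is $u=Kx$, so the penalties are admissible. At this solution, every player has

$$\varphi^i=\|z\|_P^2+\|g\|^2_{E^{-1}}=\|z\|_P^2+\|u\|_E^2.$$

For an arbitrary input $v$, completing the square gives

$$\|Ax+Bv\|_P^2+\|v\|_E^2=\|Ax\|_P^2-\|Kx\|_C^2+\|v-Kx\|_C^2. \tag{18}$$

Taking $v=Kx$ and using (6) shows that $P_t^i=P_t\succeq0$ for all $i$. This closes the induction. Finally, add $\|x_t\|^2_{Q_t}$ to (18) and sum over $t$. The sum telescopes to (11). ∎

### B. Proof of Theorem 2

*Step 1: we show $\frac1NI\preceq E_t\preceq\rho I$.* Drop the time index, ignore players who do not move, and let $\Lambda=E^{-1}$. By (17), its diagonal blocks are identities. Hence $\|v\|_\Lambda\le\sum_i\|v^i\|\le\sqrt N\|v\|$, which is the lower bound.

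For the upper bound, fix $i$ and put $D=E^{ii}$ and $\delta=\|D\|$. By the Schur complement formula,

$$y^\top D^{-1}y=\min\{v^\top\Lambda v:\ v^i=y\}.$$

Choosing $v^{-i}=0$ shows that $D\succeq I$. For $j\ne i$, choosing $v^j=-\Lambda^{ji}y$ and the remaining blocks zero shows that

$$\|y\|^2/\delta\le y^\top D^{-1}y\le\|y\|^2-\|\Lambda^{ji}y\|^2.$$

So $\|\Lambda^{ji}\|\le\sqrt{1-1/\delta}$.

Since $E^{ij}=-G^{ij}$ for $j\ne i$, the $(i,i)$ block of $E\Lambda=I$ reads $D-I=\sum_{j\ne i}G^{ij}\Lambda^{ji}$. Therefore

$$\delta-1\le\eta\sqrt{1-1/\delta}.$$

It follows that $\delta(\delta-1)\le\eta^2$, that is, $\delta\le\rho-\eta$.

The off-diagonal blocks contribute at most $\sum_{i}\sum_{j\ne i}\|G^{ij}\|\,\|v^i\|\,\|v^j\|\le\eta\|v\|^2$ to $v^\top Ev$. Hence $E\preceq\rho I$.

*Step 2: comparison of minimizers.* Let $\kappa=N\rho$ and

$$S=\frac{\mathrm{SC}}N=\sum_t\|x_t\|^2_{Q_t}+\frac1N\sum_t\|u_t\|^2.$$

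Both $S$ and $\Phi$ are nonnegative quadratic forms in $(x_0,u)$, and we use the same letters for their symmetric bilinear forms. By Step 1, $S\le\Phi\le\kappa S$.

The form $\Delta=S-\frac{2}{\kappa+1}\Phi$ thus satisfies $|\Delta|\le\mu S$ with $\mu=\frac{\kappa-1}{\kappa+1}$. For any $a$, $e$, and $\tau>0$,

$$4\Delta(a,e)=\Delta(\tau a+e/\tau)-\Delta(\tau a-e/\tau)\le2\mu\big(\tau^2S(a)+S(e)/\tau^2\big).$$

Taking the infimum over $\tau$ gives $\Delta(a,e)\le\mu\sqrt{S(a)S(e)}$.

Fix $x_0$. Let $a$ be the equilibrium pair $(x_0,u)$, let $b$ be the socially optimal pair, and let $e=a-b$. Among pairs with this initial state, $a$ minimizes $\Phi$ by (11), and $b$ minimizes $S$. Thus $\Phi(a,e)=0$ and $S(b,e)=0$. It follows that

$$S(e)=S(a,e)=\Delta(a,e)\le\mu\sqrt{S(a)S(e)},$$

so $S(e)\le\mu^2S(a)$. Therefore

$$S(b)=S(a)-S(e)\ge(1-\mu^2)S(a)=S(a)/\Gamma(N,\eta).$$

Now let $v$ be any pair with initial state $x_0$. Since $a$ minimizes $\Phi$, (11) gives $\Phi(v-a)=\Phi(v)-\Phi(a)=\mathrm{Reg}(v)$. So $\mathrm{SC}(v-a)\le N\,\mathrm{Reg}(v)$, and the triangle inequality for the seminorm $\sqrt{\mathrm{SC}}$ yields (13).

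*Step 3: tightness.* Take $n=2$, $T=1$, $Q_0=0$, and $A_0=Q_1=I$. Only players 1 and 2 move, each with a scalar input, and

$$B_0=G^{1/2},\qquad G=\begin{bmatrix}\rho+\eta&\eta\\\eta&\rho+\eta\end{bmatrix}\succ0.$$

This game is nondegenerate and has interference $\eta$. With $\delta=\rho-\eta$ we have $\delta^2-\eta^2=\delta$, so (17) is solved by

$$E=\begin{bmatrix}\delta&-\eta\\-\eta&\delta\end{bmatrix}.$$

The vector $x_0=(1,-1)^\top/\sqrt2$ is an eigenvector of both $G$ and $E$, with eigenvalue $\rho$. Hence $u_0=-x_0/(2\sqrt\rho)$ and $x_1=x_0/2$. This gives

$$\mathrm{SC}=\frac{N\rho+1}{4\rho},\qquad\mathrm{OPT}=\frac{N}{N\rho+1},$$

and the ratio is $\Gamma(N,\eta)$. ∎

### C. Proofs of Theorem 3 and Proposition 4

Both proofs use the fact that two earlier stages can amplify a disagreement between cost-to-go matrices, whatever penalties are used in those stages.

**Lemma 7 (amplification).** Consider a game with admissible penalties, possibly of horizon zero. Suppose that its initial matrices $P^i$ and $P^j$ are linearly independent for some players $i$ and $j$. For every $c$, one can prepend two stages, each with one mover and no state cost, with the following property. If the old stages keep their penalties, the price of anarchy exceeds $c$ for all admissible penalties in the new stages.

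*Proof.* Two positive semidefinite matrices are simultaneously diagonalizable by congruence. In such a basis, the diagonals of $P^i$ and $P^j$ are linearly independent on some pair of coordinates. The sum $z$ of the two corresponding basis vectors makes $P^iz$ and $P^jz$ linearly independent. In particular, $\omega=\|z\|^2_{P^j}>0$, and there is a vector $b$ with

$$b^\top P^iz=-1,\qquad b^\top P^jz=0.$$

For $\lambda>0$, let $y=z-\lambda^2b$. Prepend the stages

$$x_{-1}=x_{-2}+\omega^{-1/2}\,y\,u^j_{-2},\qquad x_0=x_{-1}+\lambda\,b\,u^i_{-1},$$

with scalar inputs.

At stage $-1$ only player $i$ moves, so $\tilde P^i=P^i$. At the state $x_{-1}=y$, the input $u^i_{-1}=\lambda$ leads to $x_0=z$. It satisfies (5), because $-\lambda b^\top P^iz=\lambda$, and so it is the equilibrium input. By (4), the robust cost-to-go of player $j$ at $y$ is

$$\|z\|^2_{P^j}+X^j_{-1}\,(\lambda b^\top P^jz)^2=\omega,$$

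whatever his penalty.

Now start from $x_{-2}=y$. Player $j$ minimizes $u^2+\omega(1+\omega^{-1/2}u)^2$ over $u$, which gives $x_{-1}=y/2$. By linearity, player $i$ then spends effort $\lambda^2/4$. The input $u^j_{-2}=-\sqrt\omega$, followed by zero inputs, would instead bring the state to zero at social cost $\omega$. The price of anarchy is therefore at least $\lambda^2/(4\omega)$, and $\omega$ does not depend on $\lambda$. ∎

Proposition 4 is Lemma 7 applied to the game of horizon zero with terminal weights $Q^1,\dots,Q^N$. We turn to Theorem 3.

*Step 1: equal values.* The class $\mathcal G(N,\eta)$ is closed under passing to a continuation game and under prepending collaborative stages with at most one mover. Under both operations, a forward-looking rule keeps its penalties in the stages that the two games share.

Suppose that the rule gives $P_t^i\ne P_t^j$ in some game with $n\ge2$. By passing to the continuation game, we may assume $t=0$. If the two matrices are linearly independent, Lemma 7 shows that the rule has an infinite price of anarchy.

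Otherwise they equal $\alpha P$ and $\alpha'P$, with $P\ne0$ and $\alpha\ne\alpha'$. Since $n\ge2$, there is a matrix $Q\succeq0$ that is not a multiple of $P$. Prepend a stage with identity dynamics, no mover, and shared state weight $Q$. The new initial matrices $Q+\alpha P$ and $Q+\alpha'P$ are linearly independent, so Lemma 7 again gives an infinite price of anarchy. This proves part 1.

*Step 2: equal values force calibration.* Consider a nondegenerate game with $n\ge2$. Suppose inductively that the rule is calibrated after time $t$, so that $P_{t+1}^i=P_{t+1}$ for all $i$. We use the notation of Lemma 6.

At the rule's equilibrium, $u=-Wg$, where the $i$th block row of $W$ is that of $\Lambda^i$. Since $g=B^\top PAx+Gu$, we have

$$(I+GW)\,g=B^\top PAx.$$

By nondegeneracy, $B^\top PA$ has full row rank. As $I+GW$ is square, the linear map $x\mapsto g$ is surjective.

By part 1 and Lemma 6(a), $\|g\|^2_{\Lambda^i}$ does not depend on $i$, for every $x$. Surjectivity gives $\Lambda^1=\dots=\Lambda^N$. By Lemma 6(c), the rule is calibrated at time $t$. This proves part 2.

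*Step 3: optimality.* The extremal game in the proof of Theorem 2 is nondegenerate and has $n=2$. The rule is calibrated on it by part 2, which proves part 3. ∎

### D. Proof of Theorem 5

*Step 1: existence.* Let $\bar c$ bound all stage costs. Consider arrays $\varphi^i(s,a^i)$ with entries in $[0,\bar c/(1-\gamma)]$. Set $V^i=\min_{a^i}\varphi^i$ and $r^i=\varphi^i-V^i$, and map $\varphi$ to the right-hand side of (14).

This map is continuous. Its entries are at most $\bar c/(1-\gamma)$, because regrets are nonnegative. They are nonnegative, because the adversary can choose actions of zero regret. Brouwer's theorem gives a fixed point, which is a calibrated solution.

*Step 2: equal values.* Fix players $i,k$ and a state $s$. Choose $a^i$ with $c^i(s,a^i)=0$, and let $a^{-i}$ attain the maximum in (14). Evaluating (14) for both players at this profile gives

$$\begin{aligned}V^i(s)&=q(s,a)+\gamma\,pV^i(s,a)-\textstyle\sum_jr^j(s,a^j),\\ V^k(s)&\ge q(s,a)+c^k(s,a^k)+\gamma\,pV^k(s,a)-\textstyle\sum_jr^j(s,a^j).\end{aligned}$$

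Hence $\max_s(V^i-V^k)\le\gamma\max_s(V^i-V^k)$, so $V^i\le V^k$. By symmetry, all values equal a common function $V$. This proves part 1.

*Step 3: the additive case.* Fix $s$ and write $q+\gamma\,pV=\sum_jf^j(a^j)$. The right-hand side of (14) is $f^i+c^i$ plus a constant, so

$$r^i=f^i+c^i-m^i,\qquad m^i=\min_{a^i}(f^i+c^i).$$

Then $\max_{a^j}(f^j-r^j)=m^j-\min_{a^j}c^j=m^j$, and (14) becomes

$$V(s)=\sum_jm^j=\min_a\Big[q(s,a)+\sum_jc^j(s,a^j)+\gamma\,pV(s,a)\Big].$$

This is the Bellman equation of the stated decision process. It determines $V$, and hence the regrets, uniquely. A profile attains the minimum exactly when all its regrets vanish, which identifies the equilibria.

The social stage cost $Nq+\sum_jc^j$ lies between $q+\sum_jc^j$ and $N(q+\sum_jc^j)$. The equilibrium social cost is therefore at most $NV(s)$, while the optimum is at least $V(s)$.

For tightness, take one state in which only player 1 has a choice, between $(q,c^1)=(1,0)$ and $(q,c^1)=(0,1+\varepsilon)$. She takes the first option. For small $\varepsilon>0$, the ratio to the optimum is $N/(1+\varepsilon)$. This proves part 2.

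*Step 4: refusals.* Let $b^i\in\{0,1\}$ indicate a refusal. The enlarged game is collaborative and additive, with $q=L\sum_jb^j$ and $c^i=(1-b^i)\ell^i$. By part 2, its calibrated equilibria minimize the expected discounted sum of

$$\sum_i\big[(1-b^i)\ell^i+Lb^i\big].$$

Since $L>\ell^i$ and refusals do not affect transitions, no minimizer refuses. What remains is the social cost of the original game. ∎

## V. Numerical example

We revisit the scalar collaborative experiment of [1], in which $x_{t+1}=x_t+u_t^1+u_t^2$, $x_0=1$, $T=3$, and the shared cost is $(x_3)^2$. Both players have the same regret weight $m_t$, which is also the calibrated penalty. The recursion (9)–(10) becomes

$$m_t=\tfrac12+P_{t+1}+\sqrt{\tfrac14+(P_{t+1})^2},\qquad K_t^i=-\frac{P_{t+1}}{m_t},\qquad P_t=P_{t+1}(1+2K_t^i).$$

Starting from $P_3=1$, it gives $(m_0,m_1,m_2)\approx(1.172,\,1.289,\,2.618)$.

| Policy | Social cost | Excess over the optimum |
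|---|---|---|
| Feedback Nash equilibrium | 0.1852 | 20.4% |
| Calibrated equilibrium | 0.1596 | 3.7% |
| Social optimum | 0.1538 | 0% |

In [1], the free lunch is exhibited by sweeping over a constant penalty. Calibration closes about 82% of the gap between the Nash equilibrium and the social optimum without any tuning.
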